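\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gs}{\mathsf{n}}

\begin{document}

\title{Minimax Rates and Maximum Likelihood\\ for Oscillation Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oscillation process is a periodic pattern which is read at the positions of an unobserved Gaussian random walk and recorded with noise. We determine how accurately the pattern can be estimated from $n$ observations when all parameters are unknown. Under a crossing condition on the pattern and a finite non-aliasing condition, the minimax risk for the $k$-th Fourier coefficient, $k=O(\sqrt{\log n})$, is $\min\{1,n^{-1/2}\exp(\sigma_\eta^2k^2/4)\}$ up to a factor $n^{o(1)}$. Here $\sigma_\eta^2$ is the variance of the phase increments. The minimax rate for a pattern of H\"older smoothness $s$ is $(\log n)^{-s/2}$. Both rates are attained by maximizing the likelihood over all measurable patterns with a given bound, without penalty; for the second rate a fixed low-pass filter is applied afterwards. The same estimator recovers the frequency, the phase variance and the optimal phase smoother at the rate $n^{-1/2+o(1)}$.
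\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we derive optimal rates of estimation for the oscillation process of Dahlhaus, Dumont, Le Corff and Neddermeyer (2017). One observes $Y_1,\dots,Y_n$, where
\begin{equation}\label{model}
Y_t=f(\phi_t)+\varepsilon_t,\qquad \phi_t=\phi_{t-1}+\omega+\eta_t .
\end{equation}
The pattern $f$ is an unknown $2\pi$-periodic function and the phases $\phi_t$ are hidden. The variables $\varepsilon_t\sim\mathcal N(0,\sigma_\varepsilon^2)$, $\eta_t\sim\mathcal N(0,\sigma_\eta^2)$ and $\phi_0\sim U[0,2\pi]$ are independent, and $\omega\in(0,\pi)$, $\sigma_\eta$, $\sigma_\varepsilon$ are unknown. The model describes signals such as electrocardiograms, whose cycles have a common shape but follow no external clock.

Dahlhaus et al.\ proved identifiability for $\omega\notin\pi\mathbb Q$ and estimated $f$ and the phases by a kernel-smoothed EM algorithm. They left the asymptotic theory of this likelihood approach open, including consistency. The basic questions are whether the likelihood finds the pattern, how fast it does so, and whether any method can do better.

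We answer these questions. Our main result is that the maximum likelihood estimator $\hat f$, computed without any smoothness constraint, has Fourier coefficients with
\begin{equation}\label{headline}
|c_k(\hat f)-c_k(f)|\le n^{-1/2+o(1)}\,\ee^{\sigma_\eta^2k^2/4}\qquad\text{for all }k,
\end{equation}
and that this is optimal, including the constant $1/4$. Thus the data have the \emph{resolution limit}
\[
k_n^*=\sqrt{2\log n}\,/\,\sigma_\eta .
\]
The minimax risk for the harmonic $k\sim\alpha k_n^*$ is $n^{-(1-\alpha^2)_+/2+o(1)}$, whatever the value of $\sigma_\varepsilon$. For the whole pattern the minimax rate is $(\log n)^{-s/2}$. In contrast, the phase smoother computed from $\hat f$ approaches the one computed from the true pattern at the rate $n^{-1/2+o(1)}$.

It is useful to compare (\ref{model}) with two simpler problems. If $\sigma_\eta=0$, all phases are determined by two numbers, and the frequency can be estimated at the rate $n^{-3/2}$; see Hannan (1973) and, for unknown patterns, Castillo (2007) and Serra (2026). In regression with Gaussian errors in the covariate, logarithmic rates are familiar (Fan and Truong, 1993; Delaigle et al., 2006). There, however, a noisy version of the covariate is observed, and one can deconvolve. In (\ref{model}) all information about the covariate has to pass through the unknown function itself.

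The earlier results closest to (\ref{model}) are qualitative. Dumont and Le Corff (2017) prove consistency of a penalized pseudo-likelihood estimator of a regression function with hidden regressors. They identify this function when it is injective, and state its rate of convergence as an open problem. Gassiat et al.\ (2020, 2022) recover the law of the hidden signal under unknown noise, in the second paper with rates. They do not treat the passage from this law to $f$. In probability that passage is called scenery reconstruction. Matzinger and Lember (2006) and Gross (2020) carry it out on discrete cycles and on tori, for an infinite record and a known walk. Minimax rates are available for nonparametric hidden Markov models with finitely many states (De Castro et al., 2016). To our knowledge no rate, upper or lower, was known for the pattern in (\ref{model}).

Section~\ref{sec:stab} contains a sharp quantitative form of identifiability, and Section~\ref{sec:inference} the statistical results. Section~\ref{sec:concl} contains concluding remarks. The proofs are in the appendices, Sections~\ref{app:stab} to \ref{app:lower}.

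\section{Stability of Oscillation Processes}\label{sec:stab}

We regard the phases as elements of $\T=\mathbb R/2\pi\Z$ and extend $(\phi_t,Y_t)$ to a stationary process indexed by $\Z$. Integrals and norms on $\T$ refer to the uniform probability. We write $e_k(x)=\ee^{\ii kx}$, $\langle g,h\rangle=\int g\bar h$ and $c_k(h)=\langle h,e_k\rangle$. The orthogonal projection onto $\cT_K=\mathrm{span}\{e_k:|k|\le K\}$ is $\Pi_K$. The transition operator $P$ of the phase and its time reversal $P^*$ satisfy
\[
Pe_k=\lambda_ke_k,\qquad P^*e_k=\lambda_{-k}e_k,\qquad\text{where}\quad \lambda_k=\ee^{\ii k\omega-\tau k^2},\quad \tau=\sigma_\eta^2/2 .
\]
Before stating the result we describe informally what limits the accuracy.

\begin{enumerate}[1)]
\item \underline{Starting point and basic cycle}:\; the law of the data does not change if $f$ is shifted, or if $f$ is replicated and the phase is slowed down. We remove both ambiguities by requiring $c_1(f)$ to be real and positive.

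\item \underline{The two neighbours}:\; an observer who knew the unfolded phases $\phi_{t-1}$ and $\phi_{t+1}$ would know $\phi_t$ up to a Gaussian error of variance $\sigma_\eta^2/2$. This damps the $k$-th harmonic by $\ee^{-\tau k^2/2}$, the factor which is inverted in (\ref{headline}). So (\ref{headline}) says that not seeing any phase costs only $n^{o(1)}$ more.

\item \underline{Separating the harmonics}:\; the identifiability proof of Dahlhaus et al.\ starts from
\begin{equation}\label{cov}
\E[Y_0Y_\ell]=\sum_{k\in\Z}|c_k(f)|^2\lambda_k^\ell,\qquad \ell\ge1,
\end{equation}
and separates the terms by their decay in $\ell$. Removing the first $k-1$ harmonics by a linear combination of lags inflates errors by about $\exp(ck^3)$. This route cannot get beyond $k\approx(\log n)^{1/3}$. For arbitrary measurable patterns no method can (Proposition~\ref{prop:obstr}).

\item \underline{Levels as a clock}:\; where $f$ has a nonzero slope, the signal level determines the phase up to finitely many possibilities, and a few low harmonics of the phase distinguish between them. This allows us to imitate $e_k(\phi_{t\pm1})$ by nonlinear functions of the observations. These imitations depend on $f$, so the argument is circular. We show that the circle is a contraction.
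\end{enumerate}

Fix $B,b>0$. Let $\Theta$ be the set of all $\theta=(f,\omega,\sigma_\eta,\sigma_\varepsilon)$ such that $f:\T\to[-B,B]$ is Borel measurable, $c_1(f)\in[b,\infty)$, and $(\omega,\sigma_\eta,\sigma_\varepsilon)$ lies in a fixed product of compact intervals in $(0,\pi)\times(0,\infty)^2$. For $N\ge1$ and $a>0$, let $\Theta_{N,a}$ be the set of $\theta\in\Theta$ with the following two properties.
\begin{enumerate}[(R1)]
\item For some $z_0$ the set $\{x:|f(x)-z_0|\le a\}$ is a nonempty union of at most $2N$ closed arcs at mutual distance at least $a$. Each arc is mapped onto the band $[z_0-a,z_0+a]$, and $a|x-x'|\le|f(x)-f(x')|\le|x-x'|/a$ along each arc.
\item $|\sin(j\omega)|\ge a$ for $2\le j\le N$.
\end{enumerate}
Outside the band the pattern is arbitrary. Condition (R1) holds automatically, with uniform $N$ and $a$, for the patterns of $\Theta$ in any H\"older ball of smoothness $s>1$ (Lemma~\ref{lem:holder}). Condition (R2) keeps $\omega$ away from finitely many values. It is void if the band is crossed only twice per cycle, as by the R-peak of an electrocardiogram. It holds for some $a$ whenever a cycle contains more than $2N$ observations on average, that is, $\omega<\pi/N$.

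Let $\gs$ be the $\mathcal N(0,\sigma_\varepsilon^2)$ density, $q(y|x)=\gs(y-f(x))$ and $q_k(y)=c_k(q(y|\cdot))$. A tilde marks the objects which belong to a second parameter $\tilde\theta$. Put
\[
\Delta_k=\int_{\mathbb R}|q_k(y)-\tilde q_k(y)|\,\rmd y ,
\]
and let $d_m(\theta,\tilde\theta)$ be the $\mathrm L^1$-distance between the two densities of $(Y_1,\dots,Y_m)$.

\begin{theorem}\label{thm:stab}
Let $r=\lceil(\log n)^2\rceil$. There is a sequence $\epsilon_n=n^{-1/2+o(1)}$ such that, for all $\theta\in\Theta_{N,a}$ and $\tilde\theta\in\Theta$ with $d_r(\theta,\tilde\theta)\le n^{-1/2}(\log n)^4$,
\[
|\omega-\tilde\omega|+|\sigma_\eta-\tilde\sigma_\eta|\le\epsilon_n
\qquad\text{and}\qquad
|c_k(f)-c_k(\tilde f)|+\Delta_k\le\epsilon_n\,\ee^{\sigma_\eta^2k^2/4}\quad\text{for all }k\in\Z .
\]
\end{theorem}

The proof is in Section~\ref{app:stab}. No regularity is required of the competitor $\tilde f$. This is why the likelihood needs no regularization.

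\section{Optimal Inference for Oscillation Processes}\label{sec:inference}

\subsection{The Maximum Likelihood Estimator}

Let $\ell_n(\theta)$ be the log-likelihood of $Y_1,\dots,Y_n$. Let $\hat\theta=(\hat f,\hat\omega,\hat\sigma_\eta,\hat\sigma_\varepsilon)$ be any estimator with values in $\Theta$ such that
\begin{equation}\label{mle}
\ell_n(\hat\theta)\ge\sup_{\Theta}\ell_n-\log n .
\end{equation}
It does not use $N$ or $a$. The best predictor of $\ee^{\ii\phi_t}$ from a record $y$ of length $T$ is the smoother $\mathsf s^\theta_{t|T}(y)=\E_\theta[\ee^{\ii\phi_t}\,|\,Y_{1:T}=y]$. The error made by running the smoother with $\tilde\theta$ on a new record is at most
\[
\mathcal R(\theta,\tilde\theta)=\sup_{1\le t\le T<\infty}\E_\theta\big|\mathsf s^{\tilde\theta}_{t|T}(Y_{1:T})-\mathsf s^{\theta}_{t|T}(Y_{1:T})\big| .
\]

\begin{theorem}\label{thm:mle}
There are a constant $C$ and a sequence $\epsilon_n=n^{-1/2+o(1)}$ such that for every $\theta\in\Theta_{N,a}$, with $\Prob_\theta$-probability at least $1-Cn^{-2}$,
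\[
|\hat\omega-\omega|+|\hat\sigma_\eta-\sigma_\eta|+\mathcal R(\theta,\hat\theta)\le\epsilon_n
\quad\text{and}\quad
|c_k(\hat f)-c_k(f)|\le\epsilon_n\,\ee^{\sigma_\eta^2k^2/4}\quad\text{for all }k\in\Z .
\]
\end{theorem}

For consistency alone the crossing condition is not needed.

\begin{theorem}\label{thm:cons}
Let $\theta\in\Theta$ with $\omega\notin\pi\mathbb Q$, or let $\theta\in\Theta_{N,a}$. Then, $\Prob_\theta$-almost surely, $\|\hat f-f\|_2\to0$ and $\hat\sigma_\varepsilon\to\sigma_\varepsilon$, and the errors of $\hat\omega$, $\hat\sigma_\eta$ and of each fixed $c_k(\hat f)$ are at most $n^{-1/2+o(1)}$.
\end{theorem}

\subsection{Minimax Rates}

For $s,R>0$ let $\Theta^s$ be the set of $\theta\in\Theta_{N,a}$ with H\"older norm $\|f\|_{C^s}\le R$. For lower bounds the class must not be too small, and we assume:
\begin{enumerate}
\item[(F)] $\Theta^s$ contains a point $\theta_0$ whose pattern satisfies $\|f_0\|_\infty<B$, $c_1(f_0)>b$ and $\|f_0\|_{C^s}<R$, and is constant on some arc, with a value outside its band.
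\end{enumerate}
Given $B,R,s,N$ and an admissible frequency with $\sin(j\omega)\ne0$ for $2\le j\le N$, this holds for all sufficiently small $a$ and $b$: take for $f_0$ a single smooth peak on a flat baseline. Let $\Theta^s_0$ be the set of those $\theta\in\Theta^s$ which share $(\omega,\sigma_\eta,\sigma_\varepsilon)$ with $\theta_0$.

Let $\bar\sigma$ be the largest admissible value of $\sigma_\eta$ and $K_n=\lceil\sqrt{\log n}/(2\bar\sigma)\rceil$. We smooth $\hat f$ by its de la Vall\'ee Poussin mean
\[
\check f=\sum_{|k|<2K_n}\min\{1,\,2-|k|/K_n\}\,c_k(\hat f)\,e_k .
\]
This estimator does not depend on $s$, $R$, $N$ or $a$. The infima below are over all estimators.

\begin{theorem}\label{thm:minimax}
Assume (F).
\begin{enumerate}[(a)]
\item For every $A>0$, uniformly in $1\le k\le A\sqrt{\log n}$,
\[
\inf_{T_n}\ \sup_{\theta\in\Theta_0^s}\E_\theta|T_n-c_k(f)|=n^{o(1)}\min\big\{1,\ n^{-1/2}\ee^{\sigma_\eta^2k^2/4}\big\},
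\]
and $c_k(\hat f)$ attains this rate.
\item There are $c,C>0$ such that, for all $1\le p\le\infty$ and all large $n$,
\[
c\,(\log n)^{-s/2}\le\inf_{T_n}\ \sup_{\theta\in\Theta_0^s}\E_\theta\|T_n-f\|_p\le\sup_{\theta\in\Theta^s}\E_\theta\|\check f-f\|_\infty\le C(\log n)^{-s/2}.
\]
\item If $\sigma_\varepsilon$ is known (its interval is a point), then also $\sup_{\Theta^s}\E_\theta\|\hat f-f\|_2\le C(\log n)^{-s/2}$.
\end{enumerate}
\end{theorem}

Thus knowledge of $(\omega,\sigma_\eta,\sigma_\varepsilon)$ does not improve the rates. In case (c) the maximum likelihood estimator is rate optimal for all $s$ at once without any smoothing.

\subsection{The Role of the Assumptions}

The next result shows that (R1) cannot be dropped from Theorem~\ref{thm:mle}. It also shows that polynomial rates remain impossible for independent Gamma increments with shape parameter at least one. Such increments are the limiting case, without autoregression, of the phase model which Dahlhaus et al.\ use in practice.

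\begin{proposition}\label{prop:obstr}
Fix the laws of the increments and of the noise. In each of the following cases, if $A$ is large enough, the laws of $Y_{1:n}$ under the patterns $f_+$ and $f_-$ have $\mathrm L^1$-distance $o(1)$.
\begin{enumerate}[(a)]
\item The model is (\ref{model}), $k=\lceil A(\log n)^{1/3}\rceil$, and $f_\pm$ are suitable functions with values in $\{-B,B\}$, $c_1(f_\pm)=B/4$ and $c_k(f_\pm)=\pm B/4$.
\item The phase increments are iid with any density on $\T$ which lies between two positive constants, $k=\lceil A\log n\rceil$, and $f_\pm(x)=\cos x\pm k^{-s}\cos kx$.
\end{enumerate}
\end{proposition}

The mechanism, a relative phase of two harmonics which is seen only by moments of high order, is known from multi-reference alignment (Bandeira et al., 2020).

\section{Concluding Remarks}\label{sec:concl}

Inference for oscillation processes has an easy and a hard part. The frequency, the phase variance, each fixed harmonic and the phase smoother can be learned at almost the parametric rate. The fine structure of the pattern is subject, in the worst case, to the resolution limit $\sqrt{2\log n}/\sigma_\eta$. One unpenalized likelihood handles both parts, and any smoothing can be done after the maximization.

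Several questions are not settled here. Our results apply to any algorithm whose output satisfies (\ref{mle}), but we do not prove that a Monte Carlo EM iteration achieves this. The factors $n^{o(1)}$ are not optimized and are large for realistic $n$. We do not know whether they can be removed for $\hat\omega$ or $c_k(\hat f)$, and we make no claim of asymptotic normality. The lower bounds use a flat segment of the pattern and do not exclude faster rates at particular patterns. Finally, we have not treated patterns with $c_1(f)=0$, dependent increments, or a random amplitude and baseline.

\section{Appendix 1: Stability}\label{app:stab}

In all proofs $n$ is large, and $c,C$ denote positive constants which depend only on the constants in the statement concerned. Put $L=\log n$, so that $r=\lceil L^2\rceil$, and
\[
M=\lfloor L^{0.3}\rfloor,\qquad J=\lceil L^{0.35}\rceil,\qquad K=\lceil\sqrt{L/\tau}\,\rceil .
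\]
Then $2M<J<K$, $\ee^{-\tau K^2}\le1/n$, and
\begin{equation}\label{scales}
JM^2=o(L),\qquad L=o(J^3),\qquad K\log^4K=o(M^2).
\end{equation}
A sequence is \emph{moderate} if it is $O(n^\kappa)$ for every $\kappa>0$. It is \emph{negligible} if its product with $\sqrt n$ is moderate. We write $u\approx v$ if $|u-v|$, or $\|u-v\|_2$ for functions, is negligible. For indexed families these terms are always meant uniformly in the indices.

We first isolate harmonics by annihilating polynomials, as in Prony's method. A \emph{filter} is a polynomial $Q(z)=\sum_{\ell=1}^{4J+3}Q[\ell]z^\ell$ for which $\sum_\ell|Q[\ell]|$ is moderate. For $|j|\le J<|k|$ we have $|\lambda_k-\lambda_j|\le2\ee^{-\tau j^2}$. Hence, if $I$ is $\{-J,\dots,J\}$ with at most two elements removed,
\begin{equation}\label{tail}
\prod_{j\in I}|\lambda_k-\lambda_j|\le\ee^{-cJ^3}\qquad\text{for all }|k|>J .
\end{equation}

\begin{lemma}\label{lem:filter}
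Assume (R2). Let $E=\{-m,\dots,m\}$ with $m\le2M$, or $E=\{j\}$ with $1\le|j|\le N$. There is a filter $Q_E$ with $\sup_{k\in\Z}|Q_E(\lambda_k)-\mathbf 1_E(k)|\le1/n$.
\end{lemma}

\begin{proof}
For $0\le k\le2M$ let $F_k(z)=z\prod_{|j|\le J,\,|j|\ne k}(z-\lambda_j)$. If $|j|\ne k$, then $|\lambda_{\pm k}-\lambda_j|\ge(1-\ee^{-\tau})|\lambda_k|$. Therefore $|F_k(\lambda_{\pm k})|\ge\exp(-CJM^2)$, and by (\ref{scales})
\[
R_k=1-\Big(1-\frac{F_k}{F_k(\lambda_k)}\Big)\Big(1-\frac{F_k}{F_k(\lambda_{-k})}\Big)
\]
is a filter of degree at most $4J+2$. It equals $1$ at $\lambda_{\pm k}$ and $0$ at the other $\lambda_j$ with $|j|\le J$. By (\ref{tail}) it is $O(\exp(CJM^2-cJ^3))$ at the remaining $\lambda_j$. In the first case take $Q_E=\sum_{k=0}^mR_k$. In the second take $Q_E(z)=R_{|j|}(z)(z-\lambda_{-j})/(\lambda_j-\lambda_{-j})$. The denominator has modulus $2\ee^{-\tau j^2}|\sin j\omega|\ge c$.
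\end{proof}

The next lemma is the clock of item 4) in Section~\ref{sec:stab}. For a function $\Phi(x,y)$ put
\[
(\cA\Phi)(x)=\int_{\mathbb R}\Phi(x,y)\,q(y|x)\,\rmd y=\E[\Phi(\phi_0,Y_0)\,|\,\phi_0=x].
\]
The point is that the degree in $x$ stays bounded and that the logarithm of the size of the coefficients is almost linear in $K$.

\begin{lemma}\label{lem:clock}
Assume (R1). There is $D\le CK\log^3K$ such that for every $|k|\le K$ there is a function
\[
\Phi_k(x,y)=\sum_{j=-N}^{N-1}\sum_{\nu=0}^D\alpha_{j\nu}\,e_j(x)\,y^\nu
\]
with $\Pi_K\cA\Phi_k=e_k$ and $\|\Phi_k\|_*:=\sum|\alpha_{j\nu}|\le\exp(CK\log^4K)$. One may take $\Phi_0=1$.
\end{lemma}

\begin{proof}
We show that for every nonzero $u\in\cT_K$ there is a $\Phi$ of this form with
\begin{equation}\label{dual}
\|\Phi\|_*\le\exp(CK\log^4K)\qquad\text{and}\qquad\Big|\int u\,\cA\Phi\Big|\ge\ee^{-CK}\|u\|_\infty .
\end{equation}
This suffices. Indeed, the image of a ball of $\|\cdot\|_*$ under $\Pi_K\cA$ is compact, convex and balanced. By (\ref{dual}) and the separation theorem, a ball of radius $\exp(C'K\log^4K)$ has an image which contains the $\mathrm L^2$ unit ball of $\cT_K$.

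\smallskip\noindent\emph{Choice of a point.} Let $w(z)=\big(1-(z-z_0)^2/(4B^2)\big)^{AK}$ with a fixed integer $A$, and let $H=u\cdot(w\circ f)$. Note that $0\le w\le1$ on $[-B,B]$. The set $\{|f-z_0|\le a/4\}$ contains an arc of length $a^2/2$. By Lemma~\ref{lem:interp}, somewhere on this arc
\[
|H|\ge\ee^{-C_0K}\big(1-a^2/(64B^2)\big)^{AK}\|u\|_\infty,
\]
where $C_0$ depends only on $a$. On $\{|f-z_0|>a/2\}$ we have $|H|\le(1-a^2/(16B^2))^{AK}\|u\|_\infty$. Fix $A$ so large that the second bound is smaller than the first. The set $\{|f-z_0|\le a/2\}$ is compact and $f$ is continuous on it. Hence $|H|$ attains its maximum over $\T$ at a point $x^*$ whose level $z^*=f(x^*)$ satisfies $|z^*-z_0|\le a/2$, and
\begin{equation}\label{large}
|u(x^*)|\ge|H(x^*)|\ge\ee^{-CK}\|u\|_\infty .
\end{equation}

\smallskip\noindent\emph{$H$ is almost constant near $x^*$.} If $|x-x^*|\le a^2/2$, then $x$ lies in the same arc of (R1) as $x^*$, and therefore
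\begin{equation}\label{wlip}
|\log w(f(x))-\log w(z^*)|\le CK|x-x^*| .
\end{equation}
For such $x$, maximality gives $|u(x)|\le|u(x^*)|\ee^{CK|x-x^*|}$. By (\ref{large}) this bound holds for all real $x$, with a larger $C$. Now $e_Ku$ is a polynomial in $\ee^{\ii x}$ and $e_{-K}u$ is a polynomial in $\ee^{-\ii x}$. Subharmonicity gives
\[
\log|u(x+\ii y)|\le K|y|+\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal P_y(t)\log|u(x+t)|\,\rmd t ,
\]
where $\mathcal P_y$ is the Poisson kernel for the radius $\ee^{-|y|}$. For small $y$ we have $\mathcal P_y(t)\le C|y|/(y^2+t^2)$, so $\int\mathcal P_y(t)|t|\,\rmd t\le C|y|\log(1/|y|)$. It follows that $|u|\le C|u(x^*)|$ on the complex disc of radius $1/(K\log K)$ around $x^*$. Put $h=1/(K\log^2K)$. Cauchy's estimate and (\ref{wlip}) yield
\begin{equation}\label{flat}
H(x)=H(x^*)\big(1+O(1/\log K)\big)\qquad\text{for }|x-x^*|\le h/a .
\end{equation}

\smallskip\noindent\emph{Selecting the level and the arc.} With the Chebyshev polynomial $T_d$ put
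\[
\chi(z)=Z^{-1}\,T_d\Big(1+\frac{h^2-z^2}{4B^2}\Big)^2,\qquad\text{where $Z$ is chosen such that }\int_{-h}^h\chi(z)\,\rmd z=1 .
\]
Since $T_d(1+t)\ge\frac12(1+\sqrt{2t})^d$ for $t\ge0$, we have $Z\ge h\,\ee^{cdh}/4$. Choose $d\le CK\log^3K$ such that $Z\ge K$. Then $0\le\chi(z)\le1/K$ for $h\le|z|\le2B$. Let $x_1,\dots,x_m$, $m\le2N-1$, be the other points with $f(x_j)=z^*$, and put
\[
\rho(x)=\ee^{-\ii N(x-x^*)}\prod_{j=1}^m\frac{\ee^{\ii x}-\ee^{\ii x_j}}{\ee^{\ii x^*}-\ee^{\ii x_j}} .
\]
Its frequencies lie in $[-N,N-1]$. Moreover $|\rho|+|\rho'|\le C$, $\rho(x^*)=1$ and $\rho(x_j)=0$.

Consider $\int H\rho\,\chi(f-z^*)$. The set $\{|f-z^*|>h\}$ contributes $O(|H(x^*)|/K)$. Its complement consists of arcs within distance $h/a$ of $x^*,x_1,\dots,x_m$. By (R1) the integral of $\chi(f-z^*)$ over each of these arcs lies between $a/(2\pi)$ and $1/(2\pi a)$. The arcs around the $x_j$ therefore contribute $O(h|H(x^*)|)$. On the arc around $x^*$ we use (\ref{flat}). Altogether
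\begin{equation}\label{pairing}
\Big|\int H\rho\,\chi(f-z^*)\Big|\ge c\,|H(x^*)|\ge\ee^{-CK}\|u\|_\infty .
\end{equation}

\smallskip\noindent\emph{Removing the noise.} Write $w(z)\chi(z-z^*)=\sum_{\nu\le D}\beta_\nu z^\nu$, where $D=2AK+4d$ and $\sum|\beta_\nu|\le C^D$. The Hermite polynomial $\mathsf H_\nu(y)=\E(y+\ii\varepsilon_0)^\nu$ satisfies $\E\,\mathsf H_\nu(z+\varepsilon_0)=z^\nu$. The moduli of its coefficients sum to at most $\E(1+|\varepsilon_0|)^\nu\le(CD)^D$. Put $\Phi(x,y)=\rho(x)\sum_\nu\beta_\nu\mathsf H_\nu(y)$. Then $u\,\cA\Phi=H\rho\,\chi(f-z^*)$, and (\ref{dual}) follows from (\ref{pairing}).
\end{proof}

In the following proof the past and the future serve as two views of the present state, as in spectral methods for finite hidden Markov models (Hsu et al., 2012). The recursion in step 2 is a form of frequency marching (cf.\ Bendory et al., 2018).

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:stab}.}
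Take arbitrary sequences $\theta=\theta_n$ and $\tilde\theta=\tilde\theta_n$ which satisfy the hypothesis. It suffices to show that $|\omega-\tilde\omega|+|\sigma_\eta-\tilde\sigma_\eta|$ and $\sup_k\ee^{-\tau k^2/2}(|c_k(f-\tilde f)|+\Delta_k)$ are negligible. Uniformity then follows by choosing nearly extremal sequences. We only use that $d_r$ is negligible.

A function $G$ of at most $r$ consecutive observations is a \emph{moderate statistic} if $|G(y)|\le\Lambda_n(1+\max_t|y_t|)^{D_n}$ with $\Lambda_n$ moderate and $D_n=O(L^{0.9})$. For each fixed $p$, Gaussian moment bounds show that the conditional expectation of $|G|^p$ given the phases has a moderate bound under both parameters. By H\"older's inequality, $|\E G-\tilde\E G|\le(\E|G|^p+\tilde\E|G|^p)^{1/p}d_r^{1-1/p}$. As $p$ is arbitrary,
\begin{equation}\label{moments}
\E G\approx\tilde\E G\qquad\text{for moderate statistics }G .
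\end{equation}

\begin{enumerate}[1)]
\item \textbf{The frequency and the phase variance.}
This step does not use (R1) or (R2), so by symmetry we may assume $\tau\le\tilde\tau$. Consider the filter
\[
Q(z)=z\prod_{|j|\le J,\,j\ne1}(z-\lambda_j)\prod_{|j|\le J}(z-\tilde\lambda_j).
\]
By (\ref{cov}) and (\ref{moments}), $\sum_k|c_k(f)|^2Q(\lambda_k)\approx\sum_k|c_k(\tilde f)|^2Q(\tilde\lambda_k)$. The terms with $|k|>J$ have a negligible sum by (\ref{tail}). All other terms vanish, except $k=1$ on the left. Since $c_1(f)\ge b$, we get $Q(\lambda_1)\approx0$.

All factors of $Q(\lambda_1)$ other than $\lambda_1-\tilde\lambda_1$ are bounded away from zero. For $j=-1$ compare imaginary parts. For $j=0$ and $|j|\ge2$ compare moduli, using $|\tilde\lambda_j|\le\ee^{-4\tau}$ for $|j|\ge2$. As $C^J$ is moderate, $\lambda_1\approx\tilde\lambda_1$. Hence $\omega\approx\tilde\omega$ and $\sigma_\eta\approx\tilde\sigma_\eta$.

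Replacing $(\tilde\omega,\tilde\sigma_\eta)$ by $(\omega,\sigma_\eta)$ changes $d_r$ by at most $Cr(|\omega-\tilde\omega|+|\sigma_\eta-\tilde\sigma_\eta|)$, and it leaves $\tilde f$ and $\tilde q$ unchanged. From now on we may therefore assume that both models have the same operator $P$.

\item \textbf{The first $N$ harmonics of the phase are as good as observed.}
We show that, for $|j|,|j'|\le N$, $0\le\ell\le L$ and moderate $G=G(Y_0,\dots,Y_\ell)$,
\begin{equation}\label{ends}
\E\big[e_{j'}(\phi_0)\,G\,e_j(\phi_\ell)\big]\approx\tilde\E\big[e_{j'}(\phi_0)\,G\,e_j(\phi_\ell)\big].
\end{equation}
Applying the filter $Q_{\{1\}}$ to (\ref{cov}) gives $c_1(f)^2\approx c_1(\tilde f)^2$, hence $c_1(f)\approx c_1(\tilde f)$. With the time shift $S$ define
\[
V_0=1,\qquad V_j=\frac1{c_1(f)}\sum_{m\ge1}Q_{\{j\}}[m]\;Y_m\,(V_{j-1}\circ S^m),\qquad1\le j\le N .
\]
These are moderate statistics of $Y_1,\dots,Y_{N(4J+3)}$. By the Markov property, $w_j(x)=\E[V_j|\phi_0=x]$ and its counterpart $\tilde w_j$ satisfy
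\[
w_j=c_1(f)^{-1}Q_{\{j\}}(P)(fw_{j-1}),\qquad \tilde w_j=c_1(f)^{-1}Q_{\{j\}}(P)(\tilde f\tilde w_{j-1}).
\]
Since $c_j(fe_{j-1})=c_1(f)$ and $c_j(\tilde fe_{j-1})=c_1(\tilde f)$, induction gives $w_j\approx e_j\approx\tilde w_j$. Put $V_{-j}=\bar V_j$. The same construction in reversed time, with $Q_{\{-j\}}$ in place of $Q_{\{j\}}$, gives statistics $U_j$ of the observations before time $0$. Their conditional means given $\phi_0$ are also $\approx e_j$ in both models.

Apply (\ref{moments}) to $U_{j'}\,G\,(V_j\circ S^\ell)$. In each model the two outer factors may be replaced by their conditional means given $\phi_0$ and $\phi_\ell$. The conditional mean of $|G|$ given the phases has a moderate bound, so the Cauchy--Schwarz inequality yields (\ref{ends}).

\item \textbf{The harmonics up to $M$.}
Call $\Phi(x,y)=\sum_{|j|\le N}e_j(x)g_j(y)$ \emph{admissible} if the $g_j(Y_0)$ are moderate statistics. For $\ell\ge1$ we have $\E[\overline{\Psi(\phi_0,Y_0)}\,\Phi(\phi_\ell,Y_\ell)]=\langle P^\ell\cA\Phi,\cA\Psi\rangle$. Thus (\ref{ends}) and Lemma~\ref{lem:filter} give, for admissible $\Phi$ and $\Psi$,
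\begin{equation}\label{gram}
\langle\Pi_m\cA\Phi,\cA\Psi\rangle\approx\langle\Pi_m\tA\Phi,\tA\Psi\rangle,\qquad m\in\{M,2M\}.
\end{equation}
Take the functions $\Phi_k$ of Lemma~\ref{lem:clock} for the parameter $\theta$. Both $\Phi_k$ and $e_1\Phi_k$ are admissible. Put $v_k=\cA\Phi_k$ and $\tilde v_k=\tA\Phi_k$.

By (\ref{gram}), the Gram matrix of the $4M+1$ vectors $\Pi_{2M}\tilde v_k$, $|k|\le2M$, differs from the identity by $o(1)$ in operator norm. Their number is the dimension of $\cT_{2M}$. Hence $\|u\|_2^2\le2\sum_{|k|\le2M}|\langle u,\tilde v_k\rangle|^2$ for all $u\in\cT_{2M}$. Together with (\ref{gram}) this shows, for admissible $\Phi$, that
\[
\Pi_{2M}\cA\Phi=0\quad\Longrightarrow\quad\Pi_{2M}\tA\Phi\approx0 .
\]
Since $2M+1\le K$, this applies to $\Phi=e_1\Phi_k-\Phi_{k+1}$ with $0\le k<M$. We obtain $c_m(\tilde v_{k+1})\approx c_{m-1}(\tilde v_k)$ for $|m|\le2M$. Adding at most $M$ of these relations gives $c_m(\tilde v_k)\approx c_{m-k}(\tilde v_0)$ for $|m|\le M$ and $0\le k\le M$. As $\tilde v_0=1$, this means that $\Pi_M\tilde v_k\approx e_k$.

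Let $\mathcal G$ consist of the monomials $y^\nu$, $\nu\le D$, and of all measurable $g:\mathbb R\to[-1,1]$. Define
\[
\delta_m=\sup_{g\in\mathcal G}|c_m(\cA g-\tA g)|=\delta_{-m}.
\]
Then $|c_m(f-\tilde f)|\le\delta_m$ and $\Delta_m\le2\delta_m$. Using (\ref{gram}) with $m=M$, $\Phi=\Phi_k$ and $\Psi=g$, we conclude that
\begin{equation}\label{middle}
\max_{|k|\le M}\delta_k\approx0 .
\end{equation}

\item \textbf{All harmonics, by contraction.}
Let $\Lambda=\exp(CK\log^4K)$ be a common bound for $\|\Phi_k\|_*$, $|k|\le K$, and for $\|\cA g\|_\infty$ and $\|\tA g\|_\infty$, $g\in\mathcal G$. It is moderate, and $|v_k|,|\tilde v_k|\le\Lambda^2$. Put
\[
X=\sum_{m\in\Z}\ee^{-\tau(|m|-N)_+^2}\,\delta_m<\infty .
\]
Expand $v_k-\tilde v_k=\sum\alpha_{j\nu}\,e_j\cdot(\cA-\tA)y^\nu$ in a Fourier series. This gives the first of the bounds
\begin{equation}\label{proxy}
\|P(v_k-\tilde v_k)\|_\infty\le\Lambda X,\qquad\|P(v_k-e_k)\|_2\le\ee^{-\tau K^2}\Lambda^2\le\Lambda^2/n .
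\end{equation}
The second follows from $\Pi_Kv_k=e_k$. Both also hold for $P^*$. For $g\in\mathcal G$ and $|k|,|l|\le K$, conditioning on $\phi_1$ shows that
\[
\E\big[\Phi_k(\phi_0,Y_0)\,g(Y_1)\,\Phi_l(\phi_2,Y_2)\big]=\int(P^*v_k)(\cA g)(Pv_l).
\]
By (\ref{ends}) this is $\approx\int(P^*\tilde v_k)(\tA g)(P\tilde v_l)$. By the first bound in (\ref{proxy}), replacing $\tilde v_k,\tilde v_l$ by $v_k,v_l$ in the last integral costs at most $2\Lambda^4X$. By the second, replacing $v_k,v_l$ by $e_k,e_l$ in both integrals has a negligible cost. Hence, with a negligible $\epsilon\ge n^{-1/2}$,
\[
\ee^{-\tau(k^2+l^2)}\,\delta_{k+l}\le\epsilon+2\Lambda^4X .
\]
For $|m|\le2K$ choose $k=\lfloor m/2\rfloor$ and $l=\lceil m/2\rceil$. Then $k^2+l^2\le(m^2+1)/2$, so
\begin{equation}\label{boot}
\delta_m\le C\,\ee^{\tau m^2/2}(\epsilon+\Lambda^4X).
\end{equation}
For $|m|>2K$ the same bound is trivial, because $\delta_m\le2\Lambda$ and $\ee^{\tau m^2/2}\ge n^2$. We insert (\ref{boot}) for $|m|>M$ into the definition of $X$:
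\[
X\le\sum_{|m|\le M}\delta_m+C(\epsilon+\Lambda^4X)\sum_{|m|>M}\ee^{-\tau(|m|-N)^2+\tau m^2/2}.
\]
The first sum is negligible by (\ref{middle}). The last sum is at most $\ee^{-\tau M^2/4}$, and $\Lambda^4\ee^{-\tau M^2/4}\to0$ by (\ref{scales}). The term containing $X$ can therefore be absorbed on the left, and $X$ is negligible. Now (\ref{boot}) is the assertion.\hfill$\Box$
\end{enumerate}

\subsection{Technical Lemmata}

\begin{lemma}\label{lem:interp}
Let $K\ge1$ and let $x_0,\dots,x_{2K}$ be equally spaced points with $x_{2K}-x_0=\ell\in(0,\pi]$. Then $\|u\|_\infty\le\ee^{C_\ell K}\max_j|u(x_j)|$ for all $u\in\cT_K$, where $C_\ell$ depends only on $\ell$.
\end{lemma}

\begin{proof}
Apply Lagrange's formula to $e_Ku$, a polynomial of degree at most $2K$ in $\ee^{\ii x}$. The numerators of the basis polynomials are at most $2^{2K}$ in modulus. Since $|\ee^{\ii x_j}-\ee^{\ii x_l}|\ge\ell|j-l|/(\pi K)$, the denominators are at least $(\ell/(\pi K))^{2K}(K!)^2\ge(\ell/(\pi\ee))^{2K}$.
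\end{proof}

\begin{lemma}\label{lem:holder}
If $s>1$, $\|f\|_{C^s}\le R$ and $c_1(f)\ge b$, then (R1) holds with $N$ and $a$ depending only on $s,R,b$.
\end{lemma}

\begin{proof}
The range of $f$ has length at least $2b$. Put $\gamma=b/(4\pi)$ and divide $\T$ into $m=m(s,R,b)$ closed arcs on each of which $f'$ varies by at most $\gamma$. The arcs which contain a point with $|f'|\le\gamma$ have images of total length at most $b$. So the range contains a closed interval $I$ of length $b/(2m+2)$ which meets none of these images. On $f^{-1}(I)$ we have $\gamma<|f'|\le R$, and each component is mapped monotonically onto $I$. By Rolle's theorem $f'$ has a zero between consecutive components. The H\"older bound on $f'$ therefore bounds their distances from below, and hence their number from above. Finally shrink $I$.
\end{proof}

\section{Appendix 2: The Maximum Likelihood Estimator}\label{app:mle}

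The density $\mathsf p$ of a phase increment on $\T$ satisfies $c\le\mathsf p\le C$ and is Lipschitz in $(\omega,\sigma_\eta)$. Given all other phases, $\phi_t$ has a density $\pi_t(x)$ proportional to $\mathsf p(x-\phi_{t-1})\,\mathsf p(\phi_{t+1}-x)$. Thus
\[
|c_m(\pi_t)|\le C\sum_j\ee^{-\tau j^2-\tau(m-j)^2}\le C\ee^{-\tau m^2/2}.
\]
For any two bounded observation densities $q,\tilde q$ and any $j\in\Z$ it follows that
\begin{equation}\label{replace}
\Big|\int\pi_t\,e_j\,\big(q(y|\cdot)-\tilde q(y|\cdot)\big)\Big|\le C\sum_m\ee^{-\tau(m+j)^2/2}\,|q_m(y)-\tilde q_m(y)| .
\end{equation}
We also use the standard \emph{forgetting property} (Capp\'e et al., 2005, Section 4.3). Consider a stationary hidden Markov model with positive observation densities and a transition density between two positive constants. Condition on an interval of observations. Then, whatever their values, discarding those at distance at least $m$ from $t$ changes the conditional law of the state at time $t$ by at most $C\varrho^m$ in total variation. Here $C$ and $\varrho<1$ depend only on the two constants.

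The likelihood needs no penalty for the same reason as in mixture models (Kiefer and Wolfowitz, 1956). The covering below adapts the moment matching of Ghosal and van der Vaart (2001).

\begin{proposition}\label{prop:mle}
For every $\theta\in\Theta$, $\ \Prob_\theta\big(d_r(\theta,\hat\theta)>n^{-1/2}L^4\big)\le Cn^{-2}$.
\end{proposition}

\begin{proof}
For a suitable $C_0$ the event $\Omega_n=\{\max_{t\le n}|Y_t|\le C_0\sqrt L\}$ has probability at least $1-n^{-2}$. On it $q(Y_t|x)\ge n^{-C_1}$ for all $t\le n$, all $x$ and all parameters in $\Theta$. Let $A$ be a large constant. Partition $\Theta$ into cells by rounding to precision $n^{-A}$ the numbers
\[
\omega,\quad\sigma_\eta,\quad\sigma_\varepsilon,\quad c_m\big((f/B)^\nu\big)\qquad(|m|\le L,\ 0\le\nu\le AL).
\]
There are at most $\exp(CL^3)$ cells. The entire function $z\mapsto\gs(y-Bz)$ is bounded on $|z|\le2$, uniformly in real $y$, so its $\nu$-th Taylor coefficient is $O(2^{-\nu})$. Hence two parameters in one cell satisfy $|q_m(y)-\tilde q_m(y)|\le Cn^{-A/2}$ for $|m|\le L$ and all $y$.

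Write the likelihood as the integral of $\prod_tq(Y_t|\phi_t)$ over the phases, and replace $q$ by $\tilde q$ at one time point after the other. By (\ref{replace}), on $\Omega_n$ each replacement multiplies the integral by $1+O(n^{C_1-A/2})$. Each replacement of $\mathsf p$ by $\tilde{\mathsf p}$ multiplies it by $1+O(n^{-A})$. For large $A$, therefore, $\ell_n$ varies by at most $1$ within each cell on $\Omega_n$.

Put $\gamma=n^{-1/2}L^4$. In every cell which contains a $\theta'$ with $d_r(\theta,\theta')>\gamma$, fix one such $\theta'$. There is a function $G$ of $r$ observations with $|G|\le1$ and $\E_{\theta'}G-\E_\theta G>\gamma$. Sum $G$ over the $n-r+1$ windows of the sample. Since $\mathsf p\ge c$, the phase chain is uniformly geometrically ergodic. So the Doob martingale of this sum in the filtration of $(\phi_t,Y_t)$ has increments bounded by $Cr$. By Azuma's inequality, thresholding the sum gives a test of $\theta$ against $\theta'$ with both error probabilities at most $\exp(-cn\gamma^2/r^2)\le\exp(-c'L^4)$. Changing the measure on the acceptance region gives
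\[
\Prob_\theta\big(\ell_n(\theta')\ge\ell_n(\theta)-L-1\big)\le(1+\ee n)\exp(-c'L^4).
\]
If $\Omega_n$ occurs and $d_r(\theta,\hat\theta)>\gamma$, then by (\ref{mle}) this event occurs for one of the chosen $\theta'$. A union bound completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:mle}.}
By Proposition~\ref{prop:mle} and Theorem~\ref{thm:stab}, it remains to show that $\mathcal R(\theta,\tilde\theta)$ is negligible under the conclusion of Theorem~\ref{thm:stab}. By forgetting, we may restrict both smoothers to the window $W=[t-r,t+r]\cap[1,T]$ at the cost $C\varrho^r$. For $j=0,1$ put $\mu_j(y)=\E[e_j(\phi_t)\prod_{u\in W}q(y_u|\phi_u)]$. The restricted smoother is $\mu_1/\mu_0$. Since $|\tilde\mu_1|\le\tilde\mu_0$,
\[
\int\mu_0\Big|\frac{\mu_1}{\mu_0}-\frac{\tilde\mu_1}{\tilde\mu_0}\Big|\,\rmd y\le\int|\mu_1-\tilde\mu_1|\,\rmd y+\int|\mu_0-\tilde\mu_0|\,\rmd y .
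\]
Replacing $\tilde{\mathsf p}$ by $\mathsf p$ changes $\tilde\mu_j$ by at most $Cr\epsilon_n$ in $\mathrm L^1$. Next replace $\tilde q$ by $q$, one time point after the other. By (\ref{replace}) and $\Delta_m\le\min\{2,\epsilon_n\ee^{\tau m^2/2}\}$, each of the at most $2r+1$ replacements costs at most
\[
C\max_{j=0,1}\sum_m\ee^{-\tau(m+j)^2/2}\Delta_m\le C\epsilon_n\sum_{|m|\le2K}\ee^{\tau|m|}+Cn^{-2},
\]
which is negligible.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:cons}.}
By Proposition~\ref{prop:mle} and the Borel--Cantelli lemma, $d_r(\theta,\hat\theta)\le n^{-1/2}L^4$ eventually, almost surely. For $\theta\in\Theta_{N,a}$ the rates follow from Theorem~\ref{thm:stab}. If $\omega\notin\pi\mathbb Q$, then (R2) holds for every $N$ with some $a$. Steps 1 and 2 of the proof of that theorem do not use (R1). They give the rates, by (\ref{ends}) with $\ell=j'=0$ and $G=Y_0$.

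Let $\nu$ be the law of $f$ under the uniform probability on $\T$, and $\hat\nu$ that of $\hat f$. Let $(\nu',\sigma')$ be a limit point of $(\hat\nu,\hat\sigma_\varepsilon)$. Since $d_1(\theta,\hat\theta)\to0$, we have $\nu'*\mathcal N(0,\sigma'^2)=\nu*\mathcal N(0,\sigma_\varepsilon^2)$. If $\sigma'\ne\sigma_\varepsilon$, one of $\nu,\nu'$ would have a nondegenerate Gaussian convolution factor, which is impossible for a law on $[-B,B]$. So $\sigma'=\sigma_\varepsilon$ and $\nu'=\nu$. In particular $\|\hat f\|_2\to\|f\|_2$. Together with the convergence of all Fourier coefficients this gives $\|\hat f-f\|_2\to0$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of the upper bounds in Theorem~\ref{thm:minimax}.}
The upper bound in (a) follows from Theorem~\ref{thm:mle} and $|c_k(\hat f-f)|\le2B$. On the event of that theorem
\[
\sum_{|k|\le2K_n}|c_k(\hat f-f)|\le(4K_n+1)\,\epsilon_n\,\ee^{\bar\sigma^2K_n^2}\le n^{-1/5}.
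\]
By Jackson's theorem, the de la Vall\'ee Poussin mean of $f$ is uniformly within $CK_n^{-s}$ of $f$. As $\|\check f\|_\infty\le3B$ always, (b) follows. If $\sigma_\varepsilon$ is known, (\ref{moments}) with $G=Y_0^2$ gives $\|\hat f\|_2^2\approx\|f\|_2^2$ on the event of Proposition~\ref{prop:mle}. With $\Pi=\Pi_{2K_n}$ we get $\|\hat f-\Pi\hat f\|_2^2\le\|f-\Pi f\|_2^2+Cn^{-1/5}$. Hence $\|\hat f-f\|_2\le2\|f-\Pi f\|_2+Cn^{-1/10}\le CK_n^{-s}$, which proves (c).\hfill$\Box$

\section{Appendix 3: Lower Bounds}\label{app:lower}

Two patterns with the same low harmonics may still be easy to distinguish, because the data also reveal the low harmonics of $f^2,f^3,\dots$. We match all of these at once by moving identical bumps along the flat part of $f_0$.

\medskip
\noindent\textbf{Proof of the lower bounds in Theorem~\ref{thm:minimax}.}
In this proof $K=\lceil A\sqrt L\rceil$, where we may assume $\tau A^2\ge4$. Let $f_0=z_1$ on an arc $I_0$ of length $\ell\le1$ as in (F), and put $h=\ell/(16K)$. Fix a smooth, even, nonnegative $\psi\not\equiv0$ with support in $[-1,1]$, and let $\psi_K(x)=\gamma K^{-s}\psi(x/h)$. For $\xi=(\xi_j)$ such that the intervals $(\xi_j-h,\xi_j+h)$ are disjoint subsets of $I_0$, define
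\[
f_\xi=f_0+\sum_j\psi_K(\cdot-\xi_j),\qquad S_m(\xi)=\sum_j\ee^{-\ii m\xi_j}.
\]
The sum of the bumps has H\"older norm at most $C\gamma$. For a small fixed $\gamma>0$, therefore, $f_\xi$ defines an element of $\Theta_0^s$ after the shift which makes its first coefficient positive. This shift does not change the law of the data. In both constructions below it is the same for the two patterns compared, so we can ignore it. We have
\begin{equation}\label{bumps}
c_m(f_\xi)=c_m(f_0)+c_m(\psi_K)S_m(\xi),\qquad q^\xi_m(y)=q^0_m(y)+\beta_m(y)S_m(\xi),
\end{equation}
where $\beta_m(y)$ is the $m$-th Fourier coefficient of $\gs(y-z_1-\psi_K(\cdot))-\gs(y-z_1)$.

\begin{enumerate}[1)]
\item \textbf{The distance between two configurations.} We claim that
\begin{equation}\label{twopoint}
d_n(f_\xi,f_{\tilde\xi})\le C\sqrt n\;\Xi,\qquad\text{where}\quad\Xi=\sum_m\ee^{-\tau m^2/2}|S_m(\xi)-S_m(\tilde\xi)| .
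\end{equation}
First exchange the pattern at the odd times only. Given the phases and observations at the even times, the observations at the odd times are independent, with densities $\int\pi_t\,q(y|\cdot)$. Let $\gs_+(y)$ and $\gs_-(y)$ be the maximum and the minimum of $\gs(y-z)$ over $|z|\le B$. The conditional densities are at least $\gs_-(y)$. By (\ref{replace}) and (\ref{bumps}) the exchange alters them by at most $C\,\Xi\,\gs_+(y)$. As $\int\gs_+^2/\gs_-\,\rmd y<\infty$, each odd time contributes a $\chi^2$-divergence of at most $C\Xi^2$. The Kullback--Leibler divergence is thus at most $Cn\Xi^2$. Next exchange the pattern at the even times, conditioning on the odd ones. Pinsker's inequality and the triangle inequality give (\ref{twopoint}). Since $\tau K^2/2\ge2L$ and $|S_m|\le CK$, the terms with $|m|>K$ contribute $O(1/n)$ to $\Xi$.

We also recall Le Cam's two-point bound. If $d_n\le1$, every estimator has, at one of the two points, a risk of at least a quarter of the distance between the two targets.

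\item \textbf{A single harmonic.} Let $\xi_0,\dots,\xi_{2K}$ be equally spaced over the middle half of $I_0$, so that the spacing is $4h$. Consider the map
\[
F(\xi)=\Big(\sum_j\xi_j,\ S_1(\xi),\dots,S_K(\xi)\Big)\in\mathbb R\times\mathbb C^K\cong\mathbb R^{2K+1}.
\]
If $v\in\mathbb R^{2K+1}$ and $|F'(\xi)v|\le1$, then $|\sum_jv_je_m(\xi_j)|\le1$ for all $|m|\le K$. Let $u_j\in\cT_K$ equal $1$ at $\xi_j$ and $0$ at the other points. By Lemma~\ref{lem:interp},
\[
|v_j|=\Big|\sum_lv_l\,u_j(\xi_l)\Big|\le\sum_m|c_m(u_j)|\le\ee^{CK}.
\]
So $\|F'(\xi)^{-1}\|\le\ee^{CK}$, while $F''$ is bounded everywhere by a power of $K$. By the contraction argument for the inverse function theorem, the image under $F$ of the ball of radius $h$ around $\xi$ contains the closed ball of radius $\ee^{-C'K}$ around $F(\xi)$.

Given $1\le k\le K$, we can therefore find $\tilde\xi$ with the same $S_m$ as $\xi$ for $1\le m\le K$, $m\ne k$, and with
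\[
S_k(\tilde\xi)-S_k(\xi)=\mu\,\frac{c_1(f_\xi)}{|c_1(f_\xi)|},\qquad\mu=\min\big\{\ee^{-C'K},\ c'n^{-1/2}\ee^{\tau k^2/2}\big\}.
\]
Since $Kh\le1/16$, the coefficient $c_k(\psi_K)$ is real and at least $cK^{-s-1}$. Hence $c_1(f_\xi)$ and $c_1(f_{\tilde\xi})$ have the same argument, also when $k=1$. For small $c'$, (\ref{twopoint}) gives $d_n\le1$. The $k$-th coefficients of the two patterns differ by at least $cK^{-s-1}\mu$. Since $K^{s+1}\ee^{C'K}=n^{o(1)}$, this proves (a).

\item \textbf{The whole pattern.} Divide $I_0$ into $4K$ intervals of length $4h$ with midpoints $x_1,\dots,x_{4K}$. For $v$ in the unit sphere of $\mathbb R^{2K+1}$, let $t_j(v)$ be the number $\Gamma\sum_{\nu=0}^{2K}v_\nu j^\nu$ truncated to $[-1,1]$. A nonzero polynomial of degree at most $2K$ has at most $2K$ zeros. By compactness we can therefore choose $\Gamma$ so large that, for every $v$, at least $2K$ of the $|t_j(v)|$ equal $1$. Put $\xi_j(v)=x_j+h\,t_j(v)$.

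The map $v\mapsto(S_m(\xi(v)))_{1\le m\le K}\in\mathbb R^{2K}$ is continuous. By the Borsuk--Ulam theorem it takes the same value at some $v$ and at $-v$. The patterns $f_{\xi(v)}$ and $f_{\xi(-v)}$ then have the same first coefficient, and $d_n\to0$ by (\ref{twopoint}). As $t_j(-v)=-t_j(v)$, their bumps do not overlap in at least $2K$ of the intervals. So their $\mathrm L^1$-distance is at least $4K\|\psi_K\|_1\ge cK^{-s}$. This proves (b).\hfill$\Box$
\end{enumerate}

\noindent\textbf{Proof of Proposition~\ref{prop:obstr}.}
The distance $d_n$ is at most the sum over $t\le n$ of the expected $\mathrm L^1$-distances between the two conditional densities of $Y_t$ given its past. By forgetting, the past may be cut to the last $m-1$ observations at the cost $C\varrho^m$. The expected distance is then at most $2d_m$. Thus $d_n\le n(2d_m+C\varrho^m)$. It therefore suffices to show $d_m=o(1/n)$ for $m=\lceil C_0L\rceil$, with a large constant $C_0$ which does not depend on $A$.

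(a) Let $\mu_\pm(x)=(\cos x\pm\cos kx)/2$, and consider first the observation densities
\[
q^\pm(y|x)=\tfrac12(1+\mu_\pm(x))\,\gs(y-B)+\tfrac12(1-\mu_\pm(x))\,\gs(y+B).
\]
Expand each factor of $\E\prod_{t=1}^mq^\pm(y_t|\phi_t)$ in its Fourier series. This gives $5^m$ terms, indexed by $j_1,\dots,j_m\in\{0,\pm1,\pm k\}$. Put $U_t=j_1+\dots+j_t$. A term vanishes unless $U_m=0$, and then its $\mathrm L^1$-norm is at most $\exp(-\tau\sum_tU_t^2)$. It depends on the sign in $q^\pm$ only if an odd number of the $j_t$ have modulus $k$. In that case the steps $\pm1$ add up to a nonzero multiple of $k$. So $(U_t)$ visits every residue class modulo $k$, and $\sum_tU_t^2\ge ck^3$. Hence $d_m\le2\cdot5^m\ee^{-ck^3}=o(1/n)$ for large $A$.

By Lyapunov's convexity theorem there are functions $f_\pm$ with values in $\{-B,B\}$ which have the same Fourier coefficients as $B\mu_\pm$ up to order $n$. Their observation densities agree with $q^\pm$ up to the same order. By (\ref{replace}), passing from $q^\pm$ to $f_\pm$ changes the law of $Y_{1:n}$ by $o(1)$.

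(b) Let $p_\alpha$ be the density of $Y_{1:m}$ for the pattern $\cos(x-\alpha)+k^{-s}\cos kx$. By shift invariance $p_\alpha$ has period $2\pi/k$ in $\alpha$, and $p_0$, $p_{\pi/k}$ are the densities for $f_+$, $f_-$. Moreover $p_\alpha(y)$ is entire in $\alpha$. Since $\int|\gs(y-z)|\,\rmd y=\exp((\mathrm{Im}\,z)^2/(2\sigma_\varepsilon^2))$, we have $\int|p_\alpha|\,\rmd y\le C^m$ for $|\mathrm{Im}\,\alpha|\le1$. Shifting the contour shows that the $j$-th Fourier coefficient of $\alpha\mapsto p_\alpha$ has $\mathrm L^1$-norm at most $C^m\ee^{-|j|}$. It vanishes unless $k$ divides $j$. Hence $d_m\le C^{m+1}\ee^{-k}=o(1/n)$ for large $A$.\hfill$\Box$

\section*{References}

\begin{description}
\itemsep-0.04cm

\item Bandeira, A.S., Niles-Weed, J., and Rigollet, P. (2020) Optimal rates of estimation for multi-reference alignment. {\it Mathematical Statistics and Learning} 2, 25--75.

\item Bendory, T., Boumal, N., Ma, C., Zhao, Z., and Singer, A. (2018) Bispectrum inversion with application to multireference alignment. {\it IEEE Transactions on Signal Processing} 66, 1037--1050.

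\item Capp\'e, O., Moulines, E., and Ryd\'en, T. (2005) {\it Inference in Hidden Markov Models}. Springer, New York.

\item Castillo, I. (2007) Semi-parametric second-order efficient estimation of the period of a signal. {\it Bernoulli} 13, 910--932.

\item Dahlhaus, R., Dumont, T., Le Corff, S., and Neddermeyer, J.C. (2017) Statistical inference for oscillation processes. {\it Statistics} 51, 61--83. arXiv:1412.4912.

\item De Castro, Y., Gassiat, E., and Lacour, C. (2016) Minimax adaptive estimation of nonparametric hidden Markov models. {\it Journal of Machine Learning Research} 17.

\item Delaigle, A., Hall, P., and Qiu, P. (2006) Nonparametric methods for solving the Berkson errors-in-variables problem. {\it Journal of the Royal Statistical Society, Series B} 68, 201--220.

\item Dumont, T. and Le Corff, S. (2017) Nonparametric regression on hidden $\Phi$-mixing variables: identifiability and consistency of a pseudo-likelihood based estimation procedure. {\it Bernoulli} 23, 990--1021. arXiv:1209.0633.

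\item Fan, J. and Truong, Y.K. (1993) Nonparametric regression with errors in variables. {\it Annals of Statistics} 21, 1900--1925.

\item Gassiat, E., Le Corff, S., and Leh\'ericy, L. (2020) Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. {\it Journal of Machine Learning Research} 21. arXiv:1902.01070.

\item Gassiat, E., Le Corff, S., and Leh\'ericy, L. (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. {\it Annals of Statistics} 50, 303--323.

\item Ghosal, S. and van der Vaart, A.W. (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Annals of Statistics} 29, 1233--1263.

\item Gross, R. (2020) Brownian motion can feel the shape of a drum. arXiv:2011.14153.

\item Hannan, E.J. (1973) The estimation of frequency. {\it Journal of Applied Probability} 10, 510--519.

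\item Hsu, D., Kakade, S.M., and Zhang, T. (2012) A spectral algorithm for learning hidden Markov models. {\it Journal of Computer and System Sciences} 78, 1460--1480.

\item Kiefer, J. and Wolfowitz, J. (1956) Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Annals of Mathematical Statistics} 27, 887--906.

\item Matzinger, H. and Lember, J. (2006) Reconstruction of periodic sceneries seen along a random walk. {\it Stochastic Processes and their Applications} 116, 1584--1599.

\item Serra, P. (2026) A semi-parametric Bernstein--von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

\end{description}

\end{document}
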